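# Minimal Height Companion Matrices and Upper Hessenberg Bohemians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every monic integer polynomial of degree $n$ whose roots have modulus at most $\rho\ge1$ is the characteristic polynomial of an $n\times n$ upper Hessenberg integer matrix with unit subdiagonal and height at most $C\rho^{20}$. The constant $C$ is absolute. Conversely, the eigenvalues of such a matrix are at most four times its height in modulus. So, within this class, the roots determine the minimal height of a companion matrix up to a fixed power, whatever the degree. The population $\{-1,0,+1\}$ suffices for all squarefree polynomials of large degree whose roots lie in a fixed disc of radius slightly greater than $1$. We also count the characteristic polynomials in this class up to a factor $e^{O(n^2)}$, uniformly in the height. Finally, we show that the population $\{-1,+1\}$ admits a nilpotent matrix in this class exactly when $n+2$ is a power of two.

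**Key words.** Bohemians, upper Hessenberg, companion matrix, minimal height, characteristic polynomial, nilpotent matrices

**AMS subject classifications.** 15B36, 11C20, 15A29

## 1. Introduction

Fix a finite set of integers, the *population*, and take all matrices of a given shape with entries from that set. Such families are known as **Bohemian**. Chan, Corless, Gonzalez-Vega, Sendra, Sendra and Thornton [7] studied upper Hessenberg Bohemians. They showed that the population $\{-1,0,+1\}$ already produces characteristic polynomials with exponentially large coefficients.

One of their motivations was the reverse problem: given a polynomial, find an integer matrix with that characteristic polynomial and with entries as small as possible. This is the problem of the *minimal height companion matrix*. Abrams, Landau, Pommersheim and Srivastava pose it as Question 5 in [1, §6].

Companions of height $1$ are known for the Mandelbrot and Euclid polynomials and their relatives, although the coefficients of these polynomials are enormous [5, 6]. Those constructions use the recurrences that define the polynomials. We show that, for bounded height, no recurrence or other structure is needed. It is enough that the roots are bounded.

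Let $f$ be a monic integer polynomial of degree $n$. Let $\rho(f)$ be the largest modulus of its roots, or $1$ if that is larger. Let $H(f)\ge 1$ be the least height of an $n\times n$ upper Hessenberg integer matrix with unit subdiagonal and characteristic polynomial $f$. Our main result, Theorem 5.3, is that

$$
\tfrac14\,\rho(f)\;\le\; H(f)\;\le\; C\,\rho(f)^{20}
$$

with an absolute constant $C$. We know of no earlier upper bound in terms of the roots that is independent of the degree, even without the Hessenberg restriction. We do not determine the best exponent, which lies between $2$ and $20$.

The method also reaches the population $\{-1,0,+1\}$ (Theorem 5.8). For some $c>0$, every squarefree $f$ of sufficiently large degree with $\rho(f)\le1+c$ has $H(f)=1$. If the matrix need not be Hessenberg, the assumptions on degree and squarefreeness can be dropped, with a smaller $c$.

Two further results concern the same families. Those of order $n$ and height at most $h$ have between $(h/2000)^{n(n+1)/2}$ and $(2h+1)^{n(n+1)/2}$ distinct characteristic polynomials (Theorem 6.1). With population $\{-1,+1\}$ and unit subdiagonal, a nilpotent matrix exists exactly when $n=2^j-2$ (Theorem 4.2). This explains the orders that occur in the puzzle with which [7] ends.

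The main idea is to use nilpotent matrices. A nilpotent matrix contributes only a power of $z$ to a characteristic polynomial, yet its leading minors can be very large. For suitable nilpotent matrices these minors form a number system, in which exponentially large coefficients can be written with small digits. We join such matrices in geometrically increasing sizes and place the digits in the upper right corner. Earlier work is discussed further in Section 7.

## 2. Notation

Throughout, $f(z)=z^n+a_1z^{n-1}+\cdots+a_n$ has integer coefficients, degree $n\ge1$, and roots $\lambda_1,\dots,\lambda_n$. We put

$$
\rho(f)=\max(1,|\lambda_1|,\dots,|\lambda_n|),\qquad s_k(f)=\sum_i\lambda_i^k,\qquad f^*(x)=x^nf(1/x).
$$

Thus $\log f^*(x)=-\sum_{k\ge1}s_k(f)x^k/k$. The *height* of a matrix is the largest absolute value of an entry. The height $\|g\|$ of a polynomial $g$ is the largest absolute value of a coefficient.

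**Definition 2.1.** A matrix $M=(m_{ij})$ is *unit upper Hessenberg* if $m_{i+1,i}=1$ for all $i$ and $m_{ij}=0$ for $i>j+1$. For an integer $h\ge1$, let $\mathcal H_n(h)$ be the set of such $n\times n$ integer matrices of height at most $h$. Let $H(f)$ be the least $h$ for which some matrix in $\mathcal H_n(h)$ has characteristic polynomial $f$.

The Frobenius companion matrix shows that $H(f)\le\|f\|$.

We write $\chi_M=\det(zI-M)$. The characteristic polynomials of the leading and trailing $k\times k$ principal submatrices are $Q_k=Q_k(M)$ and $R_k=R_k(M)$, with $Q_0=R_0=1$.

**Definition 2.2.** The *chain* $B_1\diamond\cdots\diamond B_r$ of unit upper Hessenberg matrices is their direct sum with the missing subdiagonal entries set to $1$. The unit upper Hessenberg matrix of order $b$ with zeros on and above the diagonal is $S_b$.

A chain is block lower triangular, so its characteristic polynomial is $\chi_{B_1}\cdots\chi_{B_r}$.

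## 3. Upper Hessenberg Matrices

Let $M$ be unit upper Hessenberg of order $n$. Expansion along the last column gives the standard recurrence [7, §3]

$$
Q_k=zQ_{k-1}-\sum_{i=1}^k m_{ik}Q_{i-1}. \tag{3.1}
$$

Iterating it gives

$$
\chi_M=\sum_{\mathcal I} z^{\,n-|\bigcup\mathcal I|}\prod_{[i,j]\in\mathcal I}(-m_{ij}), \tag{3.2}
$$

where $\mathcal I$ runs over the families of pairwise disjoint intervals in $\{1,\dots,n\}$.

**Lemma 3.1.** *Fix $1\le t\le n$. Obtain $M'$ from $M$ by subtracting $c_{ij}$ from the entry $(i,j)$ for all $i\le t\le j$. Then*

$$
\chi_{M'}=\chi_M+\sum_{i\le t\le j}c_{ij}\,Q_{i-1}(M)\,R_{n-j}(M).
$$

*Proof.* Each altered entry corresponds to an interval containing $t$. A family in (3.2) has at most one such interval $[i,j]$. Its other intervals lie in $[1,i-1]$ and $[j+1,n]$, where nothing has changed. ∎

**Lemma 3.2.** *If real unit upper Hessenberg matrices $M,M'$ have the same characteristic polynomial, then $MU=UM'$ for a unit upper triangular $U$. If both are integer matrices, $U$ may be taken to be an integer matrix.*

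*Proof.* The matrix $K=(e_1,Me_1,\dots,M^{n-1}e_1)$ is unit upper triangular, and $K^{-1}MK$ is the Frobenius matrix of $\chi_M$. Define $K'$ likewise and take $U=KK'^{-1}$. ∎

Elementary reduction determines $H(f)$ up to a factor that depends on the degree. Put

$$
\kappa(f)=1+\max_i\big(|\operatorname{Re}\lambda_i|+|\operatorname{Im}\lambda_i|^2\big).
$$

**Proposition 3.3.** *We have $\rho(f)\le4H(f)$ and $\kappa(f)/14\le H(f)\le(3/2)^n\kappa(f)$.*

*Proof.* For the lower bounds we use the scaling of [8, Theorem 4.3]. Let $M\in\mathcal H_n(h)$ and $t=1+\sqrt h$, and conjugate $M$ by $\operatorname{diag}(t,t^2,\dots,t^n)$. The off-diagonal absolute row sums are then at most $t+h/(t-1)=1+2\sqrt h$. By Gershgorin's theorem each eigenvalue satisfies $|\lambda|\le4h$ and $|\operatorname{Im}\lambda|\le3\sqrt h$.

For the upper bound, form a real chain $M_0$ with characteristic polynomial $f$. Use a block $(\lambda)$ for each real root and a block $\left(\begin{smallmatrix}a&-b^2\\1&a\end{smallmatrix}\right)$ for each pair $a\pm bi$. The absolute row sums of $M_0$ are at most $\kappa(f)$.

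By Lemma 3.2, $U^{-1}M_0U$ is the Frobenius matrix for some real unit upper triangular $U$. Choose an integer unit upper triangular $\Gamma$ so that the off-diagonal entries of $V=U\Gamma$ lie in $[-\frac12,\frac12]$. Then $V^{-1}M_0V$ is an integer unit upper Hessenberg matrix. The absolute row sums of $V^{-1}$ are at most $(3/2)^{n-1}$, which gives the bound. ∎

Our task is to remove the dependence on $n$.

## 4. Nilpotent Upper Hessenberg Matrices

Define sign sequences $\varepsilon^{(j)}$ of length $2^j-2$ as follows. The sequence $\varepsilon^{(1)}$ is empty, and

$$
\varepsilon^{(j+1)}=\big(\varepsilon^{(j)},\,+1,\,-1,\,\text{reverse of }\varepsilon^{(j)}\big).
$$

The next statement is a form of the folding lemma of Mendès France [10]. See [3, 4] for its use with tridiagonal Bohemians.

**Lemma 4.1.** *Let $m=2^j-1$ and $\varepsilon=\varepsilon^{(j)}$. For indeterminates $y,\beta$, put $P_0=1$, $P_1=y$ and*

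$$
P_{l+1}=yP_l-\varepsilon_l\beta P_{l-1}\qquad(1\le l\le m-1). \tag{4.1}
$$

*Then $P_m=y^m$.*

*Proof.* The polynomial $P_m$ is the characteristic polynomial, in $y$, of the tridiagonal matrix with zero diagonal, unit subdiagonal and superdiagonal $\beta\varepsilon$. Reversing $\varepsilon$ does not change it. Expand the determinant for $\varepsilon^{(j+1)}$ at its middle index. The result is

$$
yP_m^2-\beta P_{m-1}P_m+\beta P_mP_{m-1}=yP_m^2,
$$

and induction on $j$ finishes the proof. ∎

### 4.1. The population $\{-1,+1\}$

**Theorem 4.2.** *There is a nilpotent $n\times n$ unit upper Hessenberg matrix with all entries on and above the diagonal in $\{-1,+1\}$ if and only if $n+2$ is a power of $2$.*

*Proof.* Given signs $\varepsilon_1,\dots,\varepsilon_n$, put $m_{ik}=\varepsilon_i\varepsilon_{i+1}\cdots\varepsilon_k$ for $i\le k$. For $k\ge2$, (3.1) gives

$$
\sum_{i\le k}m_{ik}Q_{i-1}=\varepsilon_k\Big(Q_{k-1}+\sum_{i<k}m_{i,k-1}Q_{i-1}\Big)=\varepsilon_kzQ_{k-2}.
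$$

Hence $P_0=1$ and $P_{k+1}=Q_k/z^k$ satisfy (4.1) with $y=1$ and $\beta=1/z$. If $n=2^j-2$, the choice $\varepsilon=\varepsilon^{(j)}$ gives $Q_n=z^n$.

Conversely, all matrices in the family agree modulo $2$. So for each of them, $Q_n/z^n$ reduces to $V_{n+2}\in\mathbb F_2[\beta]$, where

$$
V_0=0,\qquad V_1=1,\qquad V_r=V_{r-1}+\beta V_{r-2}.
$$

We have $V_r=\alpha^r+\alpha'^r$, where $\alpha,\alpha'$ are the roots of $X^2+X+\beta$. Therefore $V_{2r}=V_r^2$. The recurrence also shows that $V_{2r+1}$ has degree exactly $r$ in $\beta$. So $V_{n+2}=1$ only if $n+2$ is a power of $2$. ∎

### 4.2. Leading minors as a number system

Call a triple $(h,p,\beta)$ *admissible* if it is $(h,1,h)$ for an integer $h\ge3$, or if it is $(1,10,3)$. Here $h$ will be the height, $p$ a block size and $\beta$ a radix. The second case is needed only for the population $\{-1,0,+1\}$. Put

$$
N_j=p(2^j-1).
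$$

**Proposition 4.3.** *Let $(h,p,\beta)$ be admissible and $j\ge1$. There is a nilpotent $A_j\in\mathcal H_{N_j}(h)$ with the following property. Every $g\in\mathbb Z[z]$ with $\|g\|\le(\beta/2)^{2^{j-1}}$ can be written as*

$$
g=\sum_{i=0}^{N_j-1}c_i\,Q_i(A_j),\qquad c_i\in\mathbb Z[z],\quad \|c_i\|\le h,\quad \deg c_i\le\deg g+N_j .
$$

*Proof.* We first choose a nilpotent $E\in\mathcal H_p(h)$ and a $p\times p$ integer matrix $W$ of height at most $h$ such that

$$
\sum_{i,k}w_{ik}\,Q_{i-1}(E)\,R_{p-k}(E)=\beta. \tag{4.2}
$$

If $p=1$, take $E=(0)$ and $W=(h)$, and put $q=0$.

If $p=10$, let $B$ be the $7\times7$ tridiagonal matrix with zero diagonal, unit subdiagonal and superdiagonal $\varepsilon^{(3)}=(1,-1,1,-1,-1,1)$. Put $E=B\diamond S_3$ and $q=4$. The matrix $E$ is nilpotent by Lemma 4.1. Its polynomials $Q_0,\dots,Q_4$ are

$$
1,\qquad z,\qquad z^2-1,\qquad z^3,\qquad z^4-z^2+1,
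$$

and $R_e(E)=z^e$ for $e\le2$. The identity

$$
3=(1+z^2)Q_0+zQ_1-Q_2-zQ_3+Q_4
$$

gives (4.2), with $W$ of height $1$ supported in rows $1,\dots,5$ and columns $8,9,10$.

In both cases the nonzero entries of $W$ lie in rows at most $q+1$ and in columns greater than $q$.

*The matrix.* Let $m=2^j-1$ and $\varepsilon=\varepsilon^{(j)}$. Form the chain of $m$ copies of $E$, and place $\varepsilon_lW$ in block position $(l,l+1)$ for $1\le l<m$. This is $A_j$.

Put $P_l=Q_{lp}(A_j)$. Since the first $q$ columns of $W$ vanish,

$$
Q_{lp+i}(A_j)=P_l\,Q_i(E)\qquad(0\le l<m,\ 0\le i\le q). \tag{4.3}
$$

Apply Lemma 3.1, with $t=lp$, to the insertion of $\varepsilon_lW$ in the leading submatrix of order $(l+1)p$. By (4.2) and (4.3),

$$
P_{l+1}=z^pP_l-\varepsilon_l\beta P_{l-1}.
$$

Lemma 4.1 now shows that $A_j$ is nilpotent. The same recurrence supplies a rule for carrying:

$$
\beta P_l=\varepsilon_{l+1}\big(z^pP_{l+1}-P_{l+2}\big)\qquad(0\le l\le m-2). \tag{4.4}
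$$

*The digits.* For $0\le l<m$ define $u_l,v_l,r_l\in\mathbb Z[z]$ successively by

$$
u_0=g,\qquad u_l=\varepsilon_lz^pv_{l-1}-\varepsilon_{l-1}v_{l-2}\quad(l\ge1),\qquad u_l=\beta v_l+r_l .
$$

The term with $v_{-1}$ is omitted. The division by $\beta$ is done coefficient by coefficient, rounding the quotient toward zero. Thus $\|r_l\|\le\beta-1$ and $\|v_l\|\le\|u_l\|/\beta$. By induction,

$$
\|v_l\|\le\frac{\|g\|}{\beta}\Big(\frac2\beta\Big)^{\lceil l/2\rceil},\qquad \deg u_l\le\deg g+pl .
$$

For $l\ge0$ in $\{m-2,m-1\}$ we have $\lceil l/2\rceil=2^{j-1}-1$. Then $\|v_l\|\le\frac12$, so $v_l=0$. By (4.4),

$$
\sum_{l<m}u_lP_l=g+\sum_{l<m}\beta v_lP_l,\qquad\text{that is,}\qquad g=\sum_{l<m}r_lP_l .
$$

If $p=1$, this is the required expansion.

If $p=10$, then $\|r_l\|\le2$. Write $r_l=r'_l+r''_l$, with both summands of height at most $1$ and of degree at most $\deg r_l$. By (4.3),

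$$
r_lP_l=r'_l\,Q_{lp}(A_j)+z\,r''_l\,Q_{lp+1}(A_j)-r''_l\,Q_{lp+2}(A_j).
$$

All multipliers have degree at most $\deg g+p(m-1)+1\le\deg g+N_j$. ∎

**Remark 4.4.** For $h=10$ and $j=2$,

$$
A_2=\begin{pmatrix}0&10&0\\1&0&-10\\0&1&0\end{pmatrix},\qquad Q_0=1,\quad Q_1=z,\quad Q_2=z^2-10,\quad Q_3=z^3 .
$$

The procedure gives $24=4Q_0+2zQ_1-2Q_2$.

## 5. Companion Matrices of Small Height

For an admissible triple put

$$
\theta=(\beta/2)^{1/(20p)}>1 .
$$

An integer of absolute value at most $\theta^{10p}=\sqrt{\beta/2}$ has absolute value at most $h$.

### 5.1. Polynomials with controlled coefficients

The following construction allows an arbitrary block $D$ to be built into the matrix. This will let us pass from bounds on coefficients to bounds on roots.

**Proposition 5.1.** *Let $(h,p,\beta)$ be admissible and let $D\in\mathcal H_d(h)$ have characteristic polynomial $G$. Assume either that $d=0$ and $G=1$, or that $n\ge10p$ and $d\le n/10$. Write*

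$$
G^*=\sum_i\delta_ix^i,\qquad f^*/G^*=\sum_{k\ge0}\gamma_kx^k .
$$

*Suppose that, for some $\sigma\in[1,\theta]$,*

$$
|\gamma_k|\le\sigma^k\quad(0\le k\le n),\qquad \sum_i|\delta_i|\sigma^{-i}\le(\theta/\sigma)^n. \tag{5.1}
$$

*Then $H(f)\le h$.*

*Proof.* The $\gamma_k$ are integers, since $G^*(0)=1$. If $n<10p$, then $d=0$ and $|a_k|\le\theta^{10p}$, so the Frobenius matrix will do. Assume now that $n\ge10p$.

*The frame.* Choose $J\ge1$ so that $L=p2^J$ satisfies $5L\le n<10L$. Put

$$
T_j=N_1+\cdots+N_j,\qquad T_0=0,\qquad b=n-d-T_J,\qquad K=d+T_J+N_J .
$$

We have $d<L$, $N_j<p2^j$ and $T_j<2p2^j$. Also $2d+T_J+2N_J<n/5+4L\le n$. It follows that

$$
b>2L,\qquad K<4L,\qquad K\le n-d-N_J=T_{J-1}+b. \tag{5.2}
$$

Let

$$
M=A_J\diamond D\diamond A_{J-1}\diamond\cdots\diamond A_1\diamond S_b .
$$

It has order $n$ and characteristic polynomial $z^{n-d}G$. Its entries $(i,k)$ with $i\le n-b+1\le k$ are zero, and $R_e(M)=z^e$ for $e<b$. By Lemma 3.1 it is enough to write

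$$
f-z^{n-d}G=\sum_{i=0}^{n-b}c_i\,Q_i(M),\qquad c_i\in\mathbb Z[z],\quad\|c_i\|\le h,\quad\deg c_i<b. \tag{5.3}
$$

Indeed, we then put minus the coefficient of $z^e$ in $c_i$ at position $(i+1,n-e)$.

The following polynomials occur among the $Q_i(M)$ in (5.3), all at different indices:

- $Q_i(A_J)$ for $0\le i<N_J$;
- $z^{T_J-T_j}G\,Q_i(A_j)$ for $1\le j<J$ and $0\le i<N_j$;
- $z^{T_J}G$, which is $Q_{n-b}(M)$.

Split $f$ as

$$
f=GF+r,\qquad F=\sum_{k=0}^{K}\gamma_kz^{n-d-k}.
$$

By (5.2), $F$ is a polynomial.

*The remainder $r$.* For $0\le k\le n$, the coefficient of $z^{n-k}$ in $r$ is the sum of $\delta_i\gamma_{k-i}$ over those $i$ with $k-i>K$. Hence

$$
\deg r\le n-K-1=b-N_J-1 .
$$

By (5.1),

$$
\|r\|\le\theta^n\le\theta^{10L}=(\beta/2)^{2^{J-1}} .
$$

Proposition 4.3 expresses $r$ in terms of the $Q_i(A_J)$, with multipliers of height at most $h$ and degree less than $b$.

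*The quotient $F$.* Let $I_0$ be the set of integers $k$ with $1\le k<8p$ and $k\le K$. For $1\le j<J$, let $I_j$ be the set of integers $k$ with $4p2^j\le k<8p2^j$ and $k\le K$. Since $K<4L$, these sets partition $\{1,\dots,K\}$. Therefore

$$
F=z^{n-d}+\sum_{j=0}^{J-1}z^{T_J-T_j}f_j,\qquad f_j=\sum_{k\in I_j}\gamma_kz^{T_j+b-k}.
$$

Each $f_j$ is a polynomial. For $j=J-1$ this is the last inequality in (5.2). For $j\le J-2$ it follows from $k<8p2^j\le2L<b$.

For $1\le j<J$ we have

$$
\|f_j\|\le\theta^{8p2^j}\le(\beta/2)^{2^{j-1}},\qquad \deg f_j+N_j\le T_j+N_j+b-4p2^j<b .
$$

Proposition 4.3 expresses $f_j$ in terms of the $Q_i(A_j)$, again with multipliers of height at most $h$ and degree less than $b$.

Finally, $\|f_0\|\le\theta^{8p}$, so $\|f_0\|\le h$. Also $\deg f_0<b$. We use $f_0$ itself as the multiplier of $z^{T_J}G$.

Adding these expansions gives (5.3). ∎

Taking $d=0$ and $\sigma=\theta$ gives the first consequence.

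**Corollary 5.2.** *If $(h,p,\beta)$ is admissible and $|a_k|\le\theta^k$ for all $k$, then $H(f)\le h$.*

### 5.2. Polynomials with bounded roots

**Theorem 5.3.** *There is an absolute constant $C$ such that every monic $f\in\mathbb Z[z]$ of positive degree satisfies*

$$
\tfrac14\rho(f)\le H(f)\le C\rho(f)^{20}.
$$

Corollary 5.2 does not suffice for this, because bounded roots allow $a_k$ to be as large as $\binom nk\rho(f)^k$. We remove the binomial factor by matching the first few coefficients of $f$ with a product of binomials. This takes two lemmas.

**Lemma 5.4.** *For each $\tau>1$ there is a constant $C_\tau$, with $C_\tau=3$ for $\tau\ge4$, such that the following holds. For every $f$ and every integer $\ell\ge1$ there is a product $G$ of binomials $z^k-\nu$, with $\nu\in\mathbb Z$ and $|\nu|\le\tau^k$, such that*

$$
f^*\equiv G^*\pmod{x^{\ell+1}},\qquad \deg G\le C_\tau\Big(\ell^2+8\sum_{k=1}^{\ell}|s_k(f)|\,\tau^{-k}\Big).
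$$

*Proof.* Put $w_k=\lceil\tau^k/8\rceil$. Then $w_k\le\tau^k$. If $\tau^k\ge4$ we have $w_k\le\tau^k/4$, and otherwise $w_k=1$.

We choose the binomials in order of their degree $k=1,\dots,\ell$. Suppose that those of degree less than $k$ have product $G_k$, and that

$$
f^*/G_k^*=1+\gamma x^k+O(x^{k+1}).
$$

Then $\gamma$ is an integer, and taking logarithms gives $k\gamma=s_k(G_k)-s_k(f)$. Write $-\gamma$ as a sum of $\lceil|\gamma|/w_k\rceil$ integers $\nu$ with $|\nu|\le w_k$, and adjoin the binomials $z^k-\nu$. This matches the coefficient of $x^k$.

Let $d_k$ be the total degree adjoined at step $k$. The power sum $s_k(z^j-\nu)$ equals $j\nu^{k/j}$ if $j\mid k$, and is zero otherwise. So

$$
d_k\le e_k+\sum_{j\mid k,\ j<k}d_j\,\frac{w_j^{k/j}}{w_k},\qquad e_k=k+8|s_k(f)|\tau^{-k}. \tag{5.4}
$$

Put $d=\sum_{k\le\ell}d_k$ and $e=\sum_{k\le\ell}e_k$. If $\tau^j\ge4$, then

$$
\sum_{r\ge2}\frac{w_j^r}{w_{jr}}\le8\sum_{r\ge2}4^{-r}=\frac23 .
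$$

When $\tau\ge4$ this holds for every $j$. Summing (5.4) then gives $d\le e+\frac23d$, so $d\le3e$.

In general, let $j_0$ be the number of indices $j\ge1$ with $\tau^j<4$. For these indices the sum over $r$ is at most $B_\tau=8\sum_{r\ge2}\tau^{-r}$. For $k\le j_0$, (5.4) gives $d_k\le e_k+\sum_{j<k}d_j$, so these $d_k$ add up to at most $2^{j_0}e$. Summing (5.4) now gives

$$
d\le e+\tfrac23d+2^{j_0}B_\tau e ,
$$

which proves the lemma. ∎

**Lemma 5.5.** *Let $(h,p,\beta)$ be admissible and $1<\tau<\sigma\le\theta$. Suppose $n\ge10p$ and $\rho(f)\le\tau$. Let $G$ be given by Lemma 5.4 with $\ell=\lfloor n^{1/3}\rfloor$, and put $d=\deg G$. If*

$$
d\le n/10,\qquad 2^d\le(\theta/\sigma)^n,\qquad 4n\sum_{k>\ell}(\tau/\sigma)^k\le1, \tag{5.5}
$$

*then $H(f)\le h$.*

*Proof.* By Corollary 5.2, each binomial factor of $G$ has a unit upper Hessenberg companion of height at most $h$. Let $D$ be the chain of these companions. We check (5.1).

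First,

$$
\sum_i|\delta_i|\sigma^{-i}\le\prod\big(1+|\nu|\sigma^{-k}\big)\le2^d\le(\theta/\sigma)^n,
$$

where the product runs over the binomials.

Second, all roots of $f$ and $G$ have modulus at most $\tau$. So on the circle $|x|=1/\sigma$,

$$
\Big|\log\frac{f^*(x)}{G^*(x)}\Big|=\Big|\sum_{k>\ell}\frac{s_k(G)-s_k(f)}{k}\,x^k\Big|\le2n\sum_{k>\ell}(\tau/\sigma)^k\le\frac12 .
$$

Hence $|f^*/G^*-1|\le e^{1/2}-1<1$ on that circle. Cauchy's estimate gives $|\gamma_k|\le\sigma^k$, and Proposition 5.1 applies. ∎

*Proof of Theorem 5.3.* The lower bound is in Proposition 3.3. Write $\rho=\rho(f)$ and use the triple $(h,1,h)$ with

$$
h=\big\lceil 2\,(60^3\rho)^{20}\big\rceil,\qquad\text{so that}\qquad\theta\ge60^3\rho .
$$

If $n\le60^3$, then $|a_k|\le(n\rho)^k\le\theta^k$, and Corollary 5.2 applies.

If $n>60^3$, take $\tau=500\rho$ and $\sigma=2\tau$. Since $|s_k(f)|\le n\rho^k$, Lemma 5.4 gives

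$$
d\le3n^{2/3}+\frac{24n}{499}\le\frac n{10}.
$$

The second condition in (5.5) holds because $\theta/\sigma\ge2$. The third reads $4n\le2^\ell$, which holds because $\ell\ge60$ and $n<(\ell+1)^3$. Lemma 5.5 gives $H(f)\le h$. ∎

**Corollary 5.6.** *A set of monic integer polynomials consists of characteristic polynomials of unit upper Hessenberg matrices with one finite integer population if and only if the set of all their roots is bounded.*

**Corollary 5.7.** *Let $\alpha$ be an algebraic integer whose conjugates have modulus at most $\rho\ge1$. Then $\mathbb Z[\alpha]$ has a $\mathbb Z$-basis in which the matrix of multiplication by $\alpha$ has height at most $C\rho^{20}$.*

*Proof.* Apply Theorem 5.3 to the minimal polynomial of $\alpha$. By (3.1), the basis $Q_0(\alpha),\dots,Q_{n-1}(\alpha)$ has the required property. ∎

### 5.3. The population $\{-1,0,+1\}$

**Theorem 5.8.** *There are absolute constants $c,c'>0$ and $n_0$ such that the following hold for monic $f\in\mathbb Z[z]$ of degree $n$.*

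1. *If $|a_k|\le(3/2)^{k/200}$ for all $k$, then $H(f)=1$.*
2. *If $f$ is squarefree, $n\ge n_0$ and $\rho(f)\le1+c$, then $H(f)=1$.*
3. *If $\rho(f)\le1+c'$, then $f$ is the characteristic polynomial of an $n\times n$ matrix with entries in $\{-1,0,+1\}$, not necessarily Hessenberg.*

For part 2 we need the power sums to be small. The following is the usual discriminant argument behind the equidistribution of small algebraic numbers; compare [2].

**Lemma 5.9.** *If $f$ is squarefree and $R>\rho=\rho(f)$, then*

$$
\sum_{k\ge1}\frac{|s_k(f)|^2}{kR^{2k}}\le n^2\log R-n\log(1-\rho^2/R^2).
$$

*Proof.* Put $\mu_i=\lambda_i/R$. The left side equals $-\sum_{i,j}\log|1-\mu_i\bar\mu_j|$. The terms with $i=j$ contribute at most $-n\log(1-\rho^2/R^2)$. For $i\ne j$ we have $|1-\mu_i\bar\mu_j|\ge|\mu_i-\mu_j|$. Since the discriminant is a nonzero integer, $\prod_{i\ne j}|\mu_i-\mu_j|\ge R^{-n(n-1)}$. ∎

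*Proof of Theorem 5.8.* Use the triple $(1,10,3)$, for which $\theta=(3/2)^{1/200}$. Part 1 is Corollary 5.2.

For part 2, put $\sigma=\theta^{1/2}$, $\tau=\theta^{1/4}$ and $R=1+2c$, where $c$ is small enough that $R^2\le\tau$. Lemma 5.9 and the Cauchy–Schwarz inequality give

$$
\sum_{k\ge1}|s_k(f)|\tau^{-k}\le\Big(\sum_{k\ge1}k\tau^{-k}\Big)^{1/2}\Big(n^2\log(1+2c)+O_c(n)\Big)^{1/2}.
$$

The number $\tau$ is fixed. So by choosing first $c$ small and then $n_0$ large, we can make the ratio $d/n$ in Lemma 5.5 as small as we please. This gives the first two conditions in (5.5). The third holds for large $n$, because $\tau/\sigma<1$ is fixed. Hence $H(f)=1$.

For part 3, taking direct sums reduces the problem to irreducible $f$. Part 2 covers $n\ge n_0$, provided $c'\le c$.

Only finitely many monic integer polynomials of degree less than $n_0$ have $\rho(f)\le1+c$. Choose $c'\le c$ so small that those with $\rho(f)\le1+c'$ all have $\rho(f)=1$. By Kronecker's theorem, an irreducible one is $z$ or a cyclotomic polynomial $\Phi_m$.

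The cases $z$ and $\Phi_1$ are trivial. If $q$ is a prime power, the Frobenius matrix of $\Phi_q$ has height $1$. Take the Kronecker product of these matrices over the prime powers $q$ exactly dividing $m$. It has height $1$ and characteristic polynomial $\Phi_m$. ∎

## 6. Counting Characteristic Polynomials

The upper bound in the next theorem is simply the number of matrices. The lower bound shows that, for large height, passing to the characteristic polynomial loses only a bounded factor per entry.

**Theorem 6.1.** *For all $n,h\ge1$, the number of distinct characteristic polynomials of matrices in $\mathcal H_n(h)$ lies between $(h/2000)^{n(n+1)/2}$ and $(2h+1)^{n(n+1)/2}$.*

*Proof.* We may assume $n\ge2$. Put

$$
t_i=20\lfloor ih/(40n)\rfloor,\qquad g_i=\min_{k\ne i}|t_i-t_k|.
$$

Let $\mathcal F$ be the set of integer unit upper Hessenberg matrices with

$$
|m_{ii}-t_i|\le g_i/10,\qquad |m_{ij}|\le(t_j-t_i)/10\quad(i<j).
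$$

Since $0\le t_i\le h/2$, we have $\mathcal F\subset\mathcal H_n(h)$. We claim that the members of $\mathcal F$ have distinct characteristic polynomials.

Suppose $M,M'\in\mathcal F$ have the same one, and take the integer matrix $U$ of Lemma 3.2. For $i\le j$, the $(i,j)$ entry of $MU=UM'$ reads

$$
(m_{ii}-m'_{jj})u_{ij}=u_{i,j+1}-u_{i-1,j}+\sum_{i\le k<j}u_{ik}m'_{kj}-\sum_{i<k\le j}m_{ik}u_{kj}, \tag{6.1}
$$

where $u_{0,j}=u_{i,n+1}=0$.

Assume $U\ne I$. Choose $i<j$ to maximize $|u_{ij}|2^{i-j}$, with $i$ as small as possible. Put $a=|u_{ij}|\ge1$.

Suppose first that $t_i=t_j$. Then $g_i=g_{j-1}=0$, and (6.1) at position $(i,j-1)$ reduces to $u_{ij}=u_{i-1,j-1}$. This contradicts $a\ge1$ if $i=1$, and contradicts the choice of $i$ otherwise.

So $\Delta=t_j-t_i\ge20$. The left side of (6.1) is then at least $0.8\,\Delta a$ in absolute value. On the right, the first two terms contribute at most $4a\le0.2\,\Delta a$. Each of the two sums is at most

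$$
\frac{\Delta}{10}\Big(1+a\sum_{r\ge1}2^{-r}\Big)\le0.2\,\Delta a .
$$

This is a contradiction. Hence $U=I$ and $M=M'$, proving the claim.

It remains to count $\mathcal F$. With $x=h(j-i)/(2n)$ we have $t_j-t_i\ge x-20$. So the entry $(i,j)$ has at least

$$
\max\big(1,(x-20)/10\big)\ge x/40=h(j-i)/(80n)
$$

possible values. In the same way, each diagonal entry has at least $h/(80n)$ possible values. Using $k!/n^k\ge e^{-n}$ and $n\le e^{n/2}$, we get

$$
\#\mathcal F\ge\Big(\frac h{80}\Big)^{n(n+1)/2}n^{-n}\prod_{k=1}^{n-1}\frac{k!}{n^k}\ge\Big(\frac h{80e^3}\Big)^{n(n+1)/2}.
$$

Since $80e^3<2000$, the theorem follows. ∎

**Remark 6.2.** The lower bound is informative only for $h>2000$. For smaller $h$, part 1 of Theorem 5.8 gives at least $(3/2)^{n(n+1)/400}$ polynomials.

For arbitrary integer matrices of height at most $h$, Hadamard's inequality gives $|a_k|\le\binom nk(\sqrt k\,h)^k$. They therefore have at most $(12\sqrt n\,h)^{n(n+1)/2}$ characteristic polynomials. So the exponent of $h$ in Theorem 6.1 is also the correct one for unstructured matrices. This bears on Question 2 of [1, §6].

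## 7. Motivating Interest in Minimal Height

The subject began with Lawrence's companion matrices for the Mandelbrot polynomials; see the account in [6]. Chan and Corless [5, 6] turned these into a general device: join companions of two polynomials and alter a corner entry. Their experiments show that the resulting eigenvalue problems can be far better conditioned than the polynomials themselves. Our chains are of the same kind, and Lemma 3.1 is their corner formula with many entries at once. Over a field, the fact that a corner block can be used to prescribe the characteristic polynomial is classical; see, for instance, [12, Lemma 2.3]. Here the difficulty is to keep the entries small.

The closest earlier construction is that of Abrams, Landau, Pommersheim and Srivastava [1]. They write coefficients in base $h$ along the diagonals of a corner block, and we owe to them the idea of a corner filled with digits. They obtain powers of $h$ by setting about half of the subdiagonal entries equal to $h$. As a result, about half of the coefficients must be divisible by prescribed powers of $h$, and a general polynomial is out of reach. Their family has $h^{(n-1)^2/4}$ characteristic polynomials for odd $n$. Mérai and Shparlinski [11] showed that many of these are irreducible. Theorem 6.1, which does not address irreducibility, has about twice this exponent.

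Nilpotent tridiagonal Bohemians were studied by Corless and by Blattner. Blattner [3] proved Corless's conjecture on them, and in [4] classified those with population $\{-1,0,+1\}$. Both the folding construction and the role of powers of two appear in that work, and Theorem 4.2 transfers them to full upper Hessenberg matrices. The only orders from $2$ to $6$ at which the computations of [9] found such nilpotent matrices are $2$ and $6$, as the theorem requires.

The new ingredient here is Proposition 4.3. It uses folded matrices to carry digits, which gives exponential range while every subdiagonal entry remains equal to $1$.

## 8. Concluding Remarks

Theorem 5.3 shows that $\log(4H(f))$ and $\log(4\rho(f))$ agree up to absolute constant factors, for every monic integer polynomial. The examples of small height in the literature are therefore instances of a general fact. Theorem 5.8 shows that the smallest symmetric population already realizes every monic integer polynomial in a box with exponentially growing sides.

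We have not optimized the constants. For unit upper Hessenberg matrices the exponent $20$ cannot be replaced by anything less than $2$, in any degree $n\ge2$. Indeed, Proposition 3.3 gives $H(f)\ge\rho(f)^2/14$ for $f=z^{n-2}(z^2+N)$ with $N\ge1$. For arbitrary integer matrices, the trace shows that $(z-a)^n$ needs height at least $|a|$, so there the best exponent lies between $1$ and $20$.

The natural remaining question is whether $H(f)\le C\kappa(f)$ with an absolute constant $C$. By Proposition 3.3, that would determine $H(f)$ up to a constant factor for every $f$. We have not proved it.

## References

[1] A. Abrams, Z. Landau, J. Pommersheim, and N. Srivastava, *On eigenvalue gaps of integer matrices*, Math. Comp., 94 (2025), pp. 853–862; arXiv:2212.07032.

[2] Y. Bilu, *Limit distribution of small points on algebraic tori*, Duke Math. J., 89 (1997), pp. 465–476.

[3] M. Blattner, *Nilpotent skew-symmetric tridiagonal Bohemian matrices: a proof of Corless's conjecture*, arXiv:2611.25266, 2026.

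[4] M. Blattner, *Nilpotent tridiagonal matrices with entries in $\{-1,0,1\}$*, arXiv:2611.28952, 2026.

[5] E. Y. S. Chan and R. M. Corless, *A new kind of companion matrix*, Electron. J. Linear Algebra, 32 (2017), pp. 335–342.

[6] E. Y. S. Chan and R. M. Corless, *Minimal height companion matrices for Euclid polynomials*, Math. Comput. Sci., 13 (2019), pp. 41–56.

[7] E. Y. S. Chan, R. M. Corless, L. Gonzalez-Vega, J. R. Sendra, J. Sendra, and S. E. Thornton, *Upper Hessenberg and Toeplitz Bohemians*, Linear Algebra Appl., 601 (2020), pp. 72–100; arXiv:1907.10677.

[8] R. M. Corless, G. Labahn, D. Piponi, and L. Rafiee Sevyeri, *Bohemian matrix geometry*, arXiv:2202.07769, 2022.

[9] E. Y. S. Chan, R. M. Corless, L. Gonzalez-Vega, J. R. Sendra, J. Sendra, and S. E. Thornton, *Bohemian upper Hessenberg matrices*, arXiv:1809.10653, 2018.

[10] M. Mendès France, *Sur les fractions continues limitées*, Acta Arith., 23 (1973), pp. 207–215.

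[11] L. Mérai and I. E. Shparlinski, *Number of characteristic polynomials of matrices with bounded height*, arXiv:2310.09052, 2023.

[12] C. de Seguins Pazzis, *Spaces of matrices with few eigenvalues (II)*, arXiv:2605.05849, 2026.
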